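# A Cut-Node Argument for the Two-way Competition for Influence in the Friedkin-Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Friedkin-Johnsen model on a strongly connected network with exactly two stubborn agents, neither of them fully stubborn. Shrinate, Seshadri and Tripathy gave path conditions under which shifting weight between two incoming edges of an agent raises the influence centrality of a chosen stubborn agent, whatever the weights. Their theorem concerns networks in which one node lies on every cycle, and they prove it by reducing a signal flow graph. We give a short, self-contained proof. Each of their conditions provides a single node that cuts two families of paths. Splitting a random walk at that node gives the sign of the change in influence and shows exactly when it is zero. The argument needs no assumption on cycles. It also recovers their theorem on redundant modifications and removes the stubbornness threshold from their corollary.

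## I. INTRODUCTION

A platform that decides whose posts a user sees also affects whose views prevail in the group. The Friedkin-Johnsen (FJ) model [2] makes this effect measurable: the influence centrality of a stubborn agent is the share of the average final opinion that comes from its initial opinion [3]. Edge weights are hard to observe, so it is useful to know which changes to a network favour an agent for every choice of weights.

The authors of [1] address this question for two competing stubborn agents. Their main result, [1, Theorem 2], gives two topological conditions under which an edge modification favours a chosen agent. Their proof arranges the nodes in layers, builds a signal flow graph, eliminates its self-loops and reduces it to four nodes. It then bounds sums of path gains by induction on the layers and compares the reduced branches case by case. We know of no other proof.

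*Related Literature:* The tools used below are standard. The interpretation of FJ opinions by absorbing random walks appears in [4]. The rank-one calculation for a change in one row of a transition matrix has been used for FJ equilibria [5], PageRank [6] and recommendation graphs [7]. That calculation leaves a quantity depending on the weights, whose sign still has to be found. The factorisation of hitting probabilities at a cut point is classical [8]. Weight-independent *equalities* between final opinions are studied in [9] and, for the FJ model, in [10], which we cite from memory. The problem, the edge modifications and the path conditions come from [1]. What we add is the observation that one cut node accounts for both conditions, and that applying the factorisation once for each stubborn agent gives the required *inequality*.

Our contributions, all for two partially stubborn agents in a strongly connected network, are the following:

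- We prove a cut-node criterion, with its exact equality case (Theorem 1). The main theorem of [1] follows by naming the cut node (Theorem 2). The whole proof is in Appendix A and uses no layers, graph reduction, induction or result of [1].
- The same criterion gives [1, Theorem 1], and it gives [1, Corollary 1] without the assumptions on stubbornness and self-loops.
- For three or more agents, we prove the existence statement [1, Theorem 3], whose proof is omitted there. We also show that the weaker agent can be made the stronger one, although not always within the class of networks used in [1].

Secs. II and III fix the model and the problem, and Sec. IV introduces the path notions. Sec. V states the results, Sec. VI gives two examples and Sec. VII concludes.

## II. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, possibly with self-loops. Its weight matrix $W=[w_{ij}]$ is row-stochastic, and $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$. A path may repeat nodes or consist of a single node, and it contains its two ends. A cycle is a simple closed path other than a self-loop. We write $\mathbf e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector.

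### A. Friedkin-Johnsen Model

Let $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$ hold the degrees of stubbornness, and put $A=(I-\beta)W$. The opinions follow

$$\mathbf x(k+1)=A\mathbf x(k)+\beta\mathbf x(0).$$

Throughout, as in [1], $\mathcal G$ is strongly connected, two agents $s_1,s_2$ have $\beta_{s_1},\beta_{s_2}\in(0,1)$, and all other $\beta_i$ are zero. The opinions then converge to $P\mathbf x(0)$, where $P=(I-A)^{-1}\beta$.

## III. PROBLEM FORMULATION

The *influence centrality* of agent $s$ is $c_s=\frac1n\sum_v P_{vs}$. Since $P$ is row-stochastic, $c_{s_1}+c_{s_2}=1$.

**Definition 1 ([1]).** Let $a,b,d$ be distinct nodes and let $0<w<w_{bd}$. The *edge modification* $(a,b,d)$ transfers weight $w$ from the edge $(d,b)$ to the edge $(a,b)$, creating the latter if necessary:

$$\tilde W=W+w\,\mathbf e_b(\mathbf e_a-\mathbf e_d)^T.$$

It is *redundant* if it leaves the influence centralities unchanged.

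Tildes denote quantities after the modification. No edge is deleted, so the new network is strongly connected. The problem is to read the sign of $\tilde c_{s_1}-c_{s_1}$ from the graph alone.

## IV. KEY TOPOLOGICAL PROPERTIES IN A NETWORK

### A. Cut nodes

**Definition 2.** $\mathcal D(u,v)$ is the set of nodes that lie on every path from $u$ to $v$.

These nodes are also known as the dominators of $v$ with respect to $u$, and they include $u$ and $v$. Restricting to simple paths gives the same set, because loops can be erased from any path.

### B. Global communicators and direct paths

The following terms are from [1]. A *global communicator* is a node $m$ that lies on every cycle. A network that has one is of *type* $\mathcal C^1$, and a modification is *permissible* if the network remains of that type. Once $m$ is fixed, a path is *direct* if it avoids $m$. A node belongs to $\mathcal T_1$, $\mathcal T_2$, $\mathcal T_3$ or $\mathcal T_4$ according as it has a direct path from $s_1$ only, from $s_2$ only, from both, or from neither. Hence

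$$v\in\mathcal T_1\cup\mathcal T_4\ \Rightarrow\ m\in\mathcal D(s_2,v),\qquad v\in\mathcal T_2\cup\mathcal T_4\ \Rightarrow\ m\in\mathcal D(s_1,v).\tag{1}$$

**Remark 1.** Our convention puts $m$ in $\mathcal T_4$, whereas [1, Remark 1] puts it in $\mathcal T_3$. Property (1) holds wherever $m$ is placed, and also if direct paths may start or end at $m$. The proof of Theorem 2 uses nothing else about these sets, so it is valid under each convention, even when $m$ is stubborn.

## V. IDENTIFICATION OF USEFUL EDGE MODIFICATIONS

We state the results for $s_1$ unless indicated otherwise. Theorems 1–3 also hold with the indices 1 and 2 exchanged.

**Theorem 1 (Cut-node criterion).** *Let $\mathcal G$ be strongly connected with two stubborn agents as in Sec. II, and let $(a,b,d)$ be an edge modification. Suppose that some node $r$ satisfies*

$$r\in\mathcal D(s_2,a)\cap\mathcal D(s_1,d).$$

*Then $\tilde c_{s_1}\ge c_{s_1}$. Equality holds if and only if also $r\in\mathcal D(s_1,a)\cap\mathcal D(s_2,d)$.*

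The proof is in Appendix A. Informally, the rival $s_2$ reaches $a$ only through $r$, so $a$ leans towards $s_1$ at least as much as $r$ does. For the symmetric reason, $d$ leans towards $s_1$ at most as much as $r$ does. Moving attention from $d$ to $a$ therefore cannot hurt $s_1$.

**Theorem 2 ([1, Theorem 2]).** *Let $\mathcal G$ be of type $\mathcal C^1$ with global communicator $m$. A permissible non-redundant modification $(a,b,d)$ strictly increases $c_{s_1}$ in each of the following cases:*

- *C1. Node $a$ has the properties (i) $a\in\mathcal T_1$ and (ii) $s_1\in\mathcal D(m,a)$, while $d$ lacks at least one of them.*
- *C2. $a\in\mathcal T_4$ and $d\in\mathcal T_2$.*

The proof, also in Appendix A, takes $r=s_1$ for C1 and $r=m$ for C2. The remaining statements of this section are not needed for it and are proved in Appendix B.

**Remark 2.** With the convention of Sec. IV-B, each of C1 and C2 already implies that the modification is non-redundant.

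**Corollary 1 ([1, Theorem 1]).** *Let $\mathcal G$ be of type $\mathcal C^1$ with global communicator $m$. The modification $(a,b,d)$ is redundant in each of the following cases:*

1. *$a,d\in\mathcal T_4$.*
2. *For some $i\in\{1,2\}$, we have $a,d\in\mathcal T_i$ and $s_i\in\mathcal D(m,a)\cap\mathcal D(m,d)$.*
3. *One node lies on all paths from $s_1$ or $s_2$ to $a$ or $d$.*

The equality case of Theorem 1 falls under case 3. Thus Theorem 2 also holds if "non-redundant" is taken to mean only that none of these three cases applies.

**Corollary 2.** *Let $\mathcal G$ be of type $\mathcal C^1$ with global communicator $m$. Suppose that $s_1=m$ or that $s_1$ has a direct path to $s_2$. If $s_2\in\mathcal D(m,a)$, then every non-redundant modification $(a,b,d)$ strictly increases $c_{s_2}$.*

This contains [1, Corollary 1], which further assumes that $\beta_{s_2}\ge1/2$ and that the stubborn agents have no self-loops. The next result needs neither assumption. It requires $n\ge3$ because a modification involves three distinct nodes.

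**Theorem 3.** *Let $n\ge3$.*

1. *If $\mathcal G$ is of type $\mathcal C^1$, some permissible modification strictly increases $c_{s_1}$.*
2. *Some finite sequence of modifications leads to $c_{s_1}>1/2$. If $\mathcal G$ has a global communicator other than $s_2$, all of them can be chosen permissible.*

Part 1 contains [1, Theorem 3]. In [1], a reversal of the ranking is inferred from the existence of an increasing sequence of centralities. Such a sequence need not pass $1/2$, and Example 2 shows that permissible modifications do not always suffice.

## VI. ILLUSTRATIVE EXAMPLES

**Example 1.** Take the path $1,2,3,4,5$ with edges in both directions, each agent weighting its neighbours equally. Let $s_1=1$, $s_2=5$ and $\beta_1=\beta_5=1/2$. The network has disjoint cycles, so it is not of type $\mathcal C^1$, but Theorem 1 applies to the modification $(2,3,4)$ with $r=3$. For $w=1/4$, the first column of $P$ changes from $\frac16(5,4,3,2,1)^T$ to $\frac1{12}(11,10,9,6,3)^T$. Hence $c_{s_1}$ rises from $1/2$ to $13/20$.

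**Example 2.** Take a star with centre $s_1$, leaves $s_2$ and $v$, edges in both directions and no self-loops. Let $\beta_{s_1}=0.9$ and $\beta_{s_2}=0.5$. Both cycles of the star survive every modification, so after any permissible sequence $s_1$ still lies on every cycle.

Consider the random walk of Appendix A in the resulting network. From $s_1$, it stops at $s_2$ with probability at most $0.1$. From a leaf, it meets $s_2$ at most once before reaching $s_1$, so it stops at $s_2$ with probability at most $0.5+0.5\cdot0.1=0.55$. Therefore $c_{s_2}\le(0.1+2\cdot0.55)/3=0.4$, and $s_2$ never overtakes $s_1$.

## VII. CONCLUSIONS AND FUTURE WORKS

For two partially stubborn agents in a strongly connected network, an edge modification acts in the direction of the difference between two absorption probabilities. A suitable cut node fixes the sign of that difference for all weights. This proves the main theorem of [1] and shows that its assumption on cycles is not needed. A natural next question is which such criteria remain valid when several stubborn agents compete.

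## APPENDIX A

**Proof of Theorem 1.**

*Step 1: A random walk.* A walker at node $i$ stops with probability $\beta_i$, and otherwise moves to node $j$ with probability $w_{ij}$. It travels against the edges and can stop only at $s_1$ or $s_2$. Since every $\beta_i<1$, its possible trajectories from $v$ that stop at $s_i$ are exactly the reversed paths from $s_i$ to $v$. By strong connectivity, the walk stops almost surely, and from any start it can stop at either stubborn agent.

The entry $(A^k)_{vj}$ is the probability that the walk from $v$ is at $j$ after $k$ moves. Hence $A^k\to0$ and $(I-A)^{-1}=\sum_{k\ge0}A^k$. It follows that

$$p_v:=P_{vs_1}=\sum_{k\ge0}(A^k)_{vs_1}\beta_{s_1}\in(0,1)$$

is the probability that the walk from $v$ stops at $s_1$, and $1-p_v$ is the probability that it stops at $s_2$. The same holds in the modified network.

*Step 2: The change has the sign of $p_a-p_d$.* Both $(I-A)\mathbf p$ and $(I-\tilde A)\tilde{\mathbf p}$ equal $\beta_{s_1}\mathbf e_{s_1}$. Therefore

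$$(I-\tilde A)(\tilde{\mathbf p}-\mathbf p)=(\tilde A-A)\mathbf p=(1-\beta_b)\,w\,(p_a-p_d)\,\mathbf e_b .$$

Solving for $\tilde{\mathbf p}-\mathbf p$ and averaging its entries gives

$$\tilde c_{s_1}-c_{s_1}=K\,(p_a-p_d),\qquad K=\frac{(1-\beta_b)\,w}{n}\sum_{k\ge0}\mathbf 1^T\tilde A^k\mathbf e_b>0.\tag{2}$$

*Step 3: The cut node.* In the original network, let $h_v$ be the probability that the walk from $v$ visits $r$, counting the starting position as a visit. By hypothesis, the walk from $d$ can stop at $s_1$ only after visiting $r$, and the walk from $a$ can stop at $s_2$ only after visiting $r$. The Markov property at the first visit to $r$ gives

$$p_d=h_d\,p_r,\qquad 1-p_a=h_a\,(1-p_r).$$

Consequently,

$$p_a-p_d=(1-h_a)(1-p_r)+(1-h_d)\,p_r\ \ge\ 0.\tag{3}$$

Since $0<p_r<1$, equality holds exactly when $h_a=h_d=1$. This means that every path from $s_1$ or $s_2$ to $a$ or $d$ contains $r$. The theorem now follows from (2). ∎

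**Proof of Theorem 2.** Under C1, every path from $s_2$ to $a$ contains $m$ by (1), and its part from $m$ to $a$ contains $s_1$ by (ii). Every path from $s_1$ to $d$ also contains $s_1$. So Theorem 1 applies with $r=s_1$.

Under C2, (1) gives $m\in\mathcal D(s_2,a)\cap\mathcal D(s_1,d)$. So Theorem 1 applies with $r=m$.

In both cases $\tilde c_{s_1}\ge c_{s_1}$, and the inequality is strict because the modification is non-redundant. ∎

## APPENDIX B

**Proof of Remark 2.** By Theorem 1, it suffices to show that $r\notin\mathcal D(s_2,d)$. Under C2 we have $r=m$, and this follows from $d\in\mathcal T_2$.

Under C1 we have $r=s_1$. As $a$ has a direct path from $s_1$ but none from $s_2$, we get $m\ne s_1$ and $m\in\mathcal D(s_2,s_1)$. A shortest path from $s_2$ to $m$ therefore avoids $s_1$.

Suppose that $s_1\in\mathcal D(s_2,d)$. Prefixing that shortest path to any path from $m$ to $d$ shows that $s_1\in\mathcal D(m,d)$. The part of a shortest path from $m$ to $d$ that starts at $s_1$ is then direct. Moreover, every path from $s_2$ to $d$ contains $s_1$, and hence $m$. So $d$ has both properties (i) and (ii), contrary to C1. ∎

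**Proof of Corollary 1.** Use the equality case of Theorem 1. In case 1, take $r=m$, by (1). In case 2, take $r=s_i$: every path from the other stubborn agent to $a$ or $d$ contains $m$ by (1), and then $s_i$. In case 3, take the given node. ∎

**Proof of Corollary 2.** A shortest path from $m$ to $s_1$ avoids $s_2$. This is clear if $s_1=m$. Otherwise $s_2\ne m$, and if the path contained $s_2$, its part from $s_2$ to $s_1$ would be direct. Together with the direct path from $s_1$ to $s_2$, this would produce a cycle avoiding $m$.

Prefix this shortest path to any path from $s_1$ to $a$. Since $s_2\in\mathcal D(m,a)$, we obtain $s_2\in\mathcal D(s_1,a)$. Now apply Theorem 1 with the indices exchanged and $r=s_2$. ∎

**Proof of Theorem 3.** Adding an edge that starts or ends at a global communicator is always permissible, because every new cycle contains that node.

*Part 1.* Let $U=\{v:s_1\in\mathcal D(s_2,v)\}$, so that $s_1\in U$ and $s_2\notin U$. By Theorem 1 with $r=s_1$, any modification with $a\in U$ and $d\notin U$ strictly increases $c_{s_1}$. Choose a global communicator $m$, taking $m=s_1$ if possible.

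- Suppose that $m\notin U$. Then $m\neq s_1$, so some cycle avoids $s_1$. Let $d$ precede $m$ on this cycle. Then $d\notin U$, and we use $(s_1,m,d)$.
- Suppose that $m\in U$ and that $s_2$ has an out-neighbour $b\notin\{m,s_2\}$. We use $(m,b,s_2)$.
- Otherwise, $m\in U$ is the only out-neighbour of $s_2$ apart from $s_2$ itself. This forces $m=s_1$, and any third node $a$ lies in $U$. We use $(a,s_1,s_2)$.

In each case the added edge starts or ends at $m$.

*Part 2.* Choose a node $m\ne s_2$, taking a global communicator if possible. Choose $v\notin\{m,s_2\}$ so that $s_1\in\{m,v\}$, and fix $\varepsilon\in(0,1)$. Apply $(m,b,d)$ for every edge $(d,b)$ with $m,b,d$ distinct, and $(v,m,d)$ for every edge $(d,m)$ with $v,m,d$ distinct. Each time, leave the fraction $\varepsilon$ of the weight on the old edge. All added edges start or end at $m$, so the sequence is permissible if $m$ is a global communicator.

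Consider the limiting weights at $\varepsilon=0$. Apart from self-loops, whose weights are less than 1, the walk moves from $m$ to $v$ and from every other node to $m$. It therefore stops almost surely, and it stops at $s_1$ unless it starts at $s_2$. Thus $I-A$ is invertible at $\varepsilon=0$, and there $c_{s_1}\ge(n-1)/n\ge2/3$. By continuity, $c_{s_1}>1/2$ for all sufficiently small $\varepsilon>0$. ∎
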